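\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ppn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\rch}{rch}

\title[The critical parameter of the Fermat distance]{The critical parameter of the Fermat distance: a short proof by randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chazal, Ferraris, Groisman, Jonckheere, Pascal and Sapienza proved that the Fermat distance separates high-density clusters of positive reach once its parameter $\alpha$ exceeds an explicit threshold. Their argument rests on Federer's theory of sets of positive reach. We give a short proof that uses only the definition of the reach. Its main step is to let the nearest point of a set be random, which turns the search for it into a convex problem. The threshold we obtain is at most the original one, and the same argument covers continuous densities.
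\end{abstract}

\keywords{Fermat distance, clustering, positive reach, convex relaxation}

\maketitle

\section{Introduction}

Consider a smooth $d$-dimensional submanifold $\M$ of $\R^D$, and a Borel probability density $f$ with respect to its volume measure. We are interested in the following distance, which makes it cheap to travel where $f$ is large.

\begin{defn}[Macroscopic Fermat distance]
Given $\alpha\ge1$, the distance between two points $x,y$ of $\M$ is
\[
D^d_\alpha(x,y)=\inf_\gamma\int_\gamma f^{-(\alpha-1)/d},
\]
where $\gamma$ runs over the rectifiable paths from $x$ to $y$ in $\M$ and the integral is taken with respect to arc length.
\end{defn}

It arises as the scaling limit of power-weighted shortest paths through a sample drawn from $f$ \cite{HDH,GJS,FBMG}, and it is used in clustering and in topological data analysis \cite{GLMM,FBMG}. The main result of Chazal et al.\ \cite[Proposition 2.2]{CFGJPS} says how large $\alpha$ should be for $D^d_\alpha$ to tell clusters apart. (Statement numbers refer to the arXiv version.)

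The difficulty is to find short paths inside a cluster, when all we know is that nearby points have a unique nearest point in it. In \cite{CFGJPS}, a path is chosen in the intersection graph of a covering by balls and is then projected onto the cluster. Its length is controlled by Federer's Lipschitz estimate for the projection \cite[Theorem 4.8(8)]{Fed}. Federer, in turn, shows that the projection is continuous and that the distance function is continuously differentiable, and then solves a differential equation to prolong normal segments. One may instead quote the sharp comparison between geodesic and Euclidean distances in \cite{BLW,ILI}, as is done for conformal metrics in \cite{Tau}. That comparison is itself built on Federer's results or on their Hilbert space counterparts.

\medskip

{\bf Contributions.} We prove the theorem of \cite{CFGJPS} without quoting any result about sets of positive reach. We keep its comparison of two costs, that of travelling inside a cluster and that of crossing a gap, and we replace the geometry behind them. First, one convex minimization produces a short path between any two points of the clusters that are closer than twice the reach. This takes the place of Federer's theory, and it also shows that the gaps are wide. Second, the graph is replaced by the fact that a continuous image of a cluster in $\R$ is an interval. Finally, continuous densities need no separate argument, whereas \cite{CFGJPS} computes the reach of an offset and projects twice. We do not revisit the results of that paper on finite samples and on variability.

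The statements are in Section \ref{sec:main} and the complete proof is in Appendix \ref{proofs}. Section \ref{sec:ex}, which the proof does not use, gives two examples that explain how the original statements have to be read.

\section{Population clusters and a threshold for \texorpdfstring{$\alpha$}{the parameter}}
\label{sec:main}

We use the notion of cluster introduced in \cite{CFGJPS}.

\begin{defn}[Feasibility]
Let $\mathcal C=(C_i)_{i=1}^m$ be nonempty subsets of $\M$. The problem $(\mathcal C,f)$ is \emph{$\alpha$-feasible} if, for some $\epsilon>0$,
\begin{equation}\label{eq:feasible}
D^d_\alpha(x,y)\le D^d_\alpha(x,y')-\epsilon
\qquad\text{whenever } x,y\in C_i,\ y'\in C_j,\ i\ne j.
\end{equation}
The \emph{critical parameter} is the infimum of those $\alpha'\ge1$ beyond which the problem is always feasible.
\end{defn}

Condition \eqref{eq:feasible} is empty if $m=1$ and fails if two of the sets meet. From now on $m\ge2$, the $C_i$ are disjoint, compact and connected, and $C$ is their union.

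\subsection{Preliminaries}

Write $d_C(z)=\min_{q\in C}|z-q|$ and $C^\eta=\{z: d_C(z)\le\eta\}$. The \emph{reach} $\rch(C)$ is the supremum of the $r\ge0$ such that every $z\in\R^D$ with $d_C(z)<r$ has exactly one nearest point in $C$. The \emph{geodesic distance} $\ell(x,y)\in[0,\infty]$ is the infimum of the lengths of the paths from $x$ to $y$ in $C$. We say that \emph{geodesics have length at most $R$} if $\ell\le R$ on each $C_i\times C_i$.

Let $\Delta$ be the largest Euclidean diameter of a cluster. Let $N_r$ be the least integer such that each $C_i$ is covered by $N_r$ closed balls of radius $r$ centered in $C_i$. It is nonincreasing in $r$ and obeys the usual bounds
\begin{equation}\label{eq:cover}
N_r\le(1+2\Delta/r)^D,\qquad N_r\le c\,r^{-d}\vee1,
\end{equation}
where $c$ depends on $C$ but not on $r$. The first follows by comparing volumes for a maximal $r$-separated subset of $C_i$. The second holds because $C$ lies in finitely many Lipschitz images of $[0,1]^d$, and $N_r=1$ for $r\ge\Delta$.

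The reach will enter the proof only through the next lemma.

\begin{lem}\label{lem:path}
Let $0<\tau<\infty$ and $\tau\le\rch(C)$. If $x,y\in C$ and $|x-y|<2\tau$, then
\[
\ell(x,y)\le\frac{|x-y|}{1-|x-y|/(2\tau)}.
\]
\end{lem}

\begin{proof}
See Appendix \ref{proofs}.
\end{proof}

A path in $C$ cannot leave the cluster in which it starts. Hence
\begin{equation}\label{eq:gap}
|x-y'|\ge2\tau\qquad\text{for } x\in C_i,\ y'\in C_j,\ i\ne j.
\end{equation}
In particular $\rch(C)$ is finite, and we may take $\tau=\rch(C)$ when it is positive.

\begin{rem}
The inequality in the lemma is not new. The optimal bound is $2\tau\arcsin(|x-y|/(2\tau))$; see \cite[Theorem 1]{BLW}, and \cite{ILI}, where it is traced to earlier work of G.~E.~Ivanov. Our path also turns out to be the usual one, namely the projection of the segment $[x,y]$. The simplification lies in how it is obtained and estimated.

The tools for this come from convex analysis. Convexifying the nearest point problem goes back to Asplund's work on Chebyshev sets \cite{Asp}, and our relaxation is a probabilistic form of the proximal hull \cite{RW}. The final inequality of the proof is Minty's resolvent estimate \cite{Min}. Monotone operators were applied to nearest points by Berens and Westphal; see also \cite{FW}.
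\end{rem}

\subsection{A finite critical parameter}

The next statement is \cite[Proposition 2.2]{CFGJPS}, with its constants made explicit.

\begin{thm}\label{thm:main}
Assume that $\tau=\rch(C)>0$, that $f\ge a_1$ on $C$ and that $f\le a_0$ on $\M\smallsetminus C$, where $0<a_0<a_1$. Then $(\mathcal C,f)$ is $\alpha$-feasible for every $\alpha\ge 1$ such that
\begin{equation}\label{eq:threshold}
\alpha>1+d\,\frac{\beta_0}{\log(a_1/a_0)},
\end{equation}
with $\beta_0=\log N_{2\tau/3}$. By \eqref{eq:cover}, one may therefore also take
\begin{equation}\label{eq:beta}
\beta_0=\log\bigl(c\,(\tau/2)^{-d}\vee1\bigr)
\qquad\text{or}\qquad
\beta_0=D\log(1+3\Delta/\tau).
\end{equation}
If geodesics have length at most $R$, one may take $\beta_0=\log\bigl(\frac{R}{2\tau}\vee1\bigr)$, which does not involve $d$.
\end{thm}

\begin{rem}
The first constant in \eqref{eq:beta} is the one reached in the proof of \cite{CFGJPS}. In a given ambient space, the second depends on the diameters and the reach alone. When $d<D$, some dependence on $c$ or on $D$ is unavoidable (Section \ref{ex:curve}). If $f$ vanishes outside $C$, we can let $a_0\downarrow0$ and obtain feasibility for all $\alpha>1$.
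\end{rem}

To include continuous densities, we let $f$ decrease from $a_1$ to $a_0$ across a layer of width $\eta$ around the clusters.

\begin{ppn}\label{ppn:cont}
Let $0\le\eta<\tau=\rch(C)$ and $0<a_0<a_1$. Assume that $f\ge a_1$ on $C$ and that $f\le a_0$ on $\M\smallsetminus C^\eta$. Then, for each $0<r<2(\tau-\eta)$, the problem is $\alpha$-feasible whenever $\alpha\ge1$ satisfies \eqref{eq:threshold} with
\[
\beta_0=\log\frac{r\,N_r}{\tau-\eta-r/2}.
\]
If geodesics have length at most $R$, one may take $\beta_0=\log\bigl(\frac{R}{2(\tau-\eta)}\vee1\bigr)$.
\end{ppn}

\begin{proof}
Theorem \ref{thm:main} is the case $\eta=0$, $r=2\tau/3$. Both statements are proved at once in Appendix \ref{proofs}.
\end{proof}

\begin{rem}
Together with \eqref{eq:cover}, this gives the threshold of \cite[Proposition 2.5]{CFGJPS}, which has the smaller denominator $\tau-\eta-r$. Our hypothesis expresses the separation of level sets described in \cite[Remark 2.4]{CFGJPS}. The hypothesis printed in that proposition is not sufficient by itself (Section \ref{ex:level}).
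\end{rem}

\section{Two examples}
\label{sec:ex}

\subsection{Example with a long curve of bounded diameter}
\label{ex:curve}

We show that if $D$ is allowed to grow, then no function of $d$, the reach and the diameters can serve as $\beta_0$.

Choose a smooth $\varphi\ge0$ that is positive exactly on $(-2,2)$ and has $\varphi'<0$ on $[1,2)$. For an integer $n\ge5$, put
\[
\gamma(t)=\bigl(\varphi(t-k)\bigr)_{-2\le k\le n+2}\in\R^{n+5},\qquad -1\le t\le n+1.
\]
The first nonzero coordinate has index $k=\lfloor t\rfloor-1$, for which $t-k\in[1,2)$. Thus $\gamma$ is injective, $\gamma'\ne0$, and $\M=\gamma((-1,n+1))$ is a smooth curve. Let $C_1=\gamma([0,n])$.

The arcs $A_j=\gamma([j,j+1])$ use four coordinates each and differ by shifts of the coordinates. They have a common length $\lambda$, and any union of two of them is congruent to one of the five sets $A_0\cup A_j$, $0\le j\le4$. These are compact smooth curves with endpoints, so their reaches are at least some $\rho>0$ that does not depend on $n$. A point with two nearest points in $C_1$ has the same two nearest points in such a union. Hence $\rch(C_1)\ge\rho$.

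Let $C_2=\{\gamma(-t_0)\}$, with $t_0\in(0,1)$ fixed so that $|\gamma(-t_0)-\gamma(0)|<2\rho$. By the same shift symmetry, neither the diameter of $C_1$ nor the distance $\delta<2\rho$ between $C_1$ and $C_2$ depends on $n$. A point with $d_C<\delta/2$ cannot have two nearest points in $C_1$, nor one in each cluster. With \eqref{eq:gap}, this gives $\rch(C)=\delta/2$ for every $n$.

Let $f$ be the density equal to a constant $a_1$ on $C$ and to $a_0=a_1/e$ elsewhere. For $x=\gamma(0)$, $y=\gamma(n)$ and $y'=\gamma(-t_0)$, condition \eqref{eq:feasible} implies $n\lambda a_1^{1-\alpha}<\lambda a_0^{1-\alpha}$, that is, $\alpha>1+\log n$. So $\beta_0\ge\log n$, although $d=1$ and the diameters and the reach are fixed.

\subsection{Example with no valley between the clusters}
\label{ex:level}

In \cite[Proposition 2.5]{CFGJPS}, $\eta$ is defined as the least distance between $\{f\le a_0\}$ and $\{f\ge a_1\}$, and it is required that $0<\eta<\tau$. This does not force $f$ to drop between the clusters. Take $\M=\R$, $C_1=[0,3]$ and $C_2=[5,6]$, so that $\tau=1$. Let $f$ be the continuous density that equals $1/7$ on $[0,6]$, vanishes outside $[-1,7]$, and is affine on the two remaining intervals. For $a_1=1/7$ and $a_0=1/14$, that least distance is $1/2$. However, $D^1_\alpha(3,0)=\frac32D^1_\alpha(3,5)$, so the problem is not feasible for any $\alpha$.

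\appendix

\section{Proofs}
\label{proofs}

\begin{proof}[Proof of Lemma \ref{lem:path}]
Fix $\theta$ with $|x-y|/(2\tau)<\theta<1$. Let $u$ be a point of the segment $[x,y]$, so that $d_C(u)\le|x-y|/2<\theta\tau$. Among the random points $Y$ that take finitely many values, all in $C$, we minimize
\[
J(Y)=\theta\,\E|Y-u|^2+(1-\theta)\,|\E Y-u|^2 .
\]
A minimizer $X$ exists, because $J$ is a continuous function of $(\E Y,\E|Y|^2)$, and this pair ranges over a compact set, the convex hull of $\{(q,|q|^2):q\in C\}$. Put $p=\E X$ and define $z\in\R^D$ by
\begin{equation}\label{eq:z}
u=\theta z+(1-\theta)p .
\end{equation}
Expanding the squares, we find that, up to a constant independent of $Y$,
\[
J(Y)=\theta\,\E|Y-z|^2+(1-\theta)\,|\E Y-p|^2+\text{const}.
\]
It follows that every atom of $X$ is a nearest point to $z$ in $C$. Otherwise, moving a small mass $t$ from that atom to a nearest point would lower the first term by a positive multiple of $t$, and raise the second, which vanishes at $X$, by only $O(t^2)$. Thus $|z-p|\le\E|z-X|=d_C(z)$. Since $z-u=(1-\theta)(z-p)$,
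\[
d_C(z)\le d_C(u)+|z-u|\le d_C(u)+(1-\theta)\,d_C(z),
\]
and so $d_C(z)\le d_C(u)/\theta<\tau$. Therefore $z$ has only one nearest point in $C$. Hence $X$ is constant, and $p$ is that nearest point. If $u$ is $x$ or $y$, then $d_C(z)=0$ and $p=z=u$.

Let $p',z'$ be associated in the same way with another point $u'$ of the segment. Adding $|z-p|^2\le|z-p'|^2$ and $|z'-p'|^2\le|z'-p|^2$ gives $\langle z-z',p-p'\rangle\ge0$. By \eqref{eq:z},
\[
(1-\theta)\,|p-p'|^2\le\langle u-u',p-p'\rangle\le|u-u'|\,|p-p'| .
\]
So $u\mapsto p$ is a path from $x$ to $y$ in $C$, of length at most $|x-y|/(1-\theta)$. Now let $\theta\downarrow|x-y|/(2\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Proposition \ref{ppn:cont}]
Put $s=(\alpha-1)/d\ge0$, and let $L$ be the supremum of $\ell(x,y)$ over pairs in the same cluster.

\emph{Inside a cluster.} We bound $L$ through the range of a function, a familiar device (compare \cite[Section 7]{MS}). Fix $x\in C_i$ and let $g=\ell(x,\cdot)$ on $C_i$. By Lemma \ref{lem:path} and the triangle inequality for $\ell$, the set $\{g<\infty\}$ is open and closed in $C_i$, and $g$ is continuous on it. As $C_i$ is connected, $g(C_i)$ is an interval of $\R$ containing $0$. On a ball of radius $r$ centered at $v\in C_i$, the lemma gives $|g-g(v)|\le r/(1-r/(2\tau))$. The interval $g(C_i)$ is thus covered by $N_r$ intervals of twice this length, and
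\begin{equation}\label{eq:L}
\frac{L}{2(\tau-\eta)}\le\frac{r\,N_r}{(\tau-\eta)(1-r/(2\tau))}\le\frac{r\,N_r}{\tau-\eta-r/2}.
\end{equation}
Since $f\ge a_1$ on $C$, we have $D^d_\alpha(x,y)\le L\,a_1^{-s}$ for $x,y\in C_i$.

\emph{Between clusters.} Consider a path from $x\in C_i$ to $y'\in C_j$, $j\ne i$, parametrized by arc length. Along it, the distance to $C_i$ is $1$-Lipschitz and goes from $0$ to at least $2\tau$, by \eqref{eq:gap}. It therefore lies in $(\eta,2\tau-\eta)$ for a set of times of measure at least $2(\tau-\eta)$. At those times the path is outside $C^\eta$, again by \eqref{eq:gap}. Hence $D^d_\alpha(x,y')\ge2(\tau-\eta)\,a_0^{-s}$.

\emph{Comparison.} Each proposed value of $\beta_0$ satisfies $e^{\beta_0}\ge L/(2(\tau-\eta))$, either by \eqref{eq:L} or because $L\le R$. Condition \eqref{eq:threshold} says that $(a_1/a_0)^s>e^{\beta_0}$. So \eqref{eq:feasible} holds with
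\[
\epsilon=2(\tau-\eta)\,a_0^{-s}-L\,a_1^{-s}>0. \qedhere
\]
\end{proof}

\end{document}
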